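# Two Choices Without Fresh Randomness: Optimal Buffers for Distributed Caching under Feasible Oblivious Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed cache has to answer queries quickly as well as keep up with them. DistCache stores each hot object on two hashed nodes and sends each query to the less loaded one. The classical $O(\log\log m)$ bound for two choices among $m$ nodes does not apply to this rule, because repeated queries reuse the same nodes. For time-varying workloads, the best previous bound we know for it is $O(\log m)$, with large constant factors of replication and spare capacity.

We prove that the rule achieves $O(\log\log m)$ at every load bounded away from capacity. Our model has $d\ge2$ fully random hash functions and a router that sees current queue lengths. In each round a node serves $g$ queries and an object is queried at most $b<(d-1)g$ times, where $d,g,b$ are constants. The workload is independent of the hash functions and may change arbitrarily, provided that each round can be matched to the nodes with a constant slack $\epsilon>0$. Then the queue-length tail and the drop rate decay doubly exponentially, up to polynomially small terms. In particular, buffers of size $O(\log\log m)$ give a polynomially small drop rate, and this size is optimal. In contrast, an adversary that knows the hash functions can force $\Omega(\log m)$ queues on a feasible workload just by reordering queries within rounds. The proof rests on a general lemma: a sparse set of nodes that is insensitive to deleting objects cannot cluster in the hash graph.

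## 1 Introduction

Storage services are judged by their tail latency, and their workloads are skewed and constantly shifting. A small, fast cache removes the skew seen by the storage servers [7]. At large scale the cache must itself be spread over many nodes, and an object can have only a few copies, since every write must update them all.

DistCache, by Liu et al. [1], places one copy of each hot object in each of two layers, using independent hash functions. It routes queries by the power-of-two-choices. Its analysis shows that the queues are stable for a fixed query distribution, but does not bound their length. The authors point out why the usual theory does not help. In the balls-and-bins and supermarket models, every request draws new random nodes [3, 4, 5]. In a cache, the nodes of an object are drawn once, and its earlier queries have already shaped the queues that its next query compares.

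This leaves the question that matters for a latency objective. Does the power-of-two-choices still give very short queues when its randomness is reused, the workload keeps changing, and the system runs near capacity?

Agrawal, Kuszmaul, Wang and Zhao [2] gave the strongest answers we know. They proved an $O(\log m)$ bound for the rule when the replication and the server speed are sufficiently large constants. To reach $O(\log\log m)$ they designed a different algorithm, again with a sufficiently large speed.

We show that the original rule already reaches $O(\log\log m)$, with two copies and an arbitrarily small constant slack. Our results concern a round-based model that contains the model of [2]. It has fully random hashing, deterministic service and current load information, and each object is queried at less than $d-1$ times the speed of one node. Our contributions are as follows.

- For every oblivious workload whose rounds are feasible with constant slack, we prove doubly exponential bounds on the queue-length tail and the drop rate, up to polynomially small terms. Buffers of size $O(\log\log m)$ suffice, and the average queue length is then $O(1)$ (§3.2).
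- When the queries of a round are distinct and all hash functions range over one pool of nodes, the result holds at every load below the offline orientability threshold. In the setting of [2], two copies and speed two suffice (§3.4).
- We exhibit a feasible workload on which a hash-dependent arrival order creates $\Omega(\log m)$ queues. So the upper bound cannot follow from expansion or any other property of the hash graph alone (§4).

## 2 Background and Motivation

### 2.1 Stability from Perfect Matchings

DistCache calls a split of each object's demand between its copies a *perfect matching* if no node is overloaded. Its analysis has two parts. An expansion argument gives a perfect matching when the total demand is a small constant fraction of the total speed and no object exceeds half the speed of a node. The stability criterion of [8, 9] then shows that two-choice routing is stable, for Poisson arrivals and exponential service, whenever such a matching exists with slack.

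We keep the hypothesis of the second part and ask for a bound on latency. Some limit on bursts is necessary. In the Poisson model with object rates bounded below, the queue tail decays no faster than geometrically [10], because one object can flood its own nodes. As in [2] and in adversarial queueing theory [23], we bound the number of queries to an object in each round.

### 2.2 From Stability to Latency

In the model of [2], each of $m$ servers processes $g$ queries per round. An oblivious adversary queries up to $m$ distinct objects per round, and each object has $d$ random copies. Two approaches are known.

**Greedy routing with spare capacity.** If $d$ and $g$ are sufficiently large constants, joining the shortest queue gives a polynomially small drop rate with buffers of size $\Theta(\log m)$.

**Delayed cuckoo routing.** This algorithm computes cuckoo-hashing assignments for past rounds and uses them to route objects that reappear. It needs only $d=2$ and buffers of size $\Theta(\log\log m)$, but $g$ must be a sufficiently large constant.

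**Challenge.** The first approach is local but has the larger latency bound. The second is optimal in latency but computes global assignments. Neither covers loads near capacity. At such loads the hash graph can contain trees of logarithmic depth on which a bad arrival order builds long queues. We must show that an order fixed in advance does not do so, although the queues are strongly correlated with the graph.

## 3 Latency of the Power-of-Two-Choices

### 3.1 Key Idea

Call a node congested if its buffer was recently at least half full. Feasibility implies that congested nodes are rare. A local form of the same argument shows that a full node has exponentially many congested nodes nearby. If congestion were independent of the hash graph, these facts would make a full node doubly exponentially unlikely.

We replace independence by *insensitivity*. Deleting one object changes the congested set very little. Given a large congested cluster, we delete a few objects on the paths into its branches, so that every chosen branch retains a congested node. The remaining system is independent of the hash values of the deleted objects. Yet many of those values lie near its sparse congested set, which is very unlikely.

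### 3.2 Analysis

**System model.** The set of cache nodes is $V=V_1\cup\dots\cup V_d$, where $d\ge2$ and $|V_j|=m$. The sets $V_j$ are either disjoint (the *layered* model of [1]) or all equal (the *flat* model of [2]). Let $n=|V|\le dm$. Object $o$ is stored on $\Gamma(o)=\{h_1(o),\dots,h_d(o)\}$. The values $h_j(o)$ are independent, and $h_j(o)$ is uniform on $V_j$.

A *workload* is a sequence of rounds $t=1,2,\dots$, fixed before the hash functions are drawn. A round is a sequence of queries and service slots, interleaved arbitrarily. Each node has exactly $g$ slots per round, and each object is queried at most $b$ times per round. Let $O_t$ be the set of objects queried in round $t$. The total number of objects is unrestricted.

Each node has an initially empty queue with buffer size $L\in\{1,2,\dots,\infty\}$. A slot removes one query from its node's queue, if there is one. A query to $o$ joins the currently shortest queue in $\Gamma(o)$, and is dropped if that queue is full. Ties are broken by an ordering of $h_1,\dots,h_d$ that the workload attaches to the query. Random tie-breaking is covered by conditioning. We write $Q_v(t)$ for the queue length of $v$ at the end of round $t$.

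For $S\subseteq V$, let $N_t(S)$ be the number of queries in round $t$ to objects with $\Gamma(o)\subseteq S$.

**Definition 1.** A workload is *$\epsilon$-feasible* if, for each round $t$ separately, with probability at least $1/2$,
$$N_t(S)\le(1-\epsilon)g|S|\qquad\text{for all }S\subseteq V. \tag{1}$$

By max-flow min-cut, (1) says that round $t$ has a fractional perfect matching with node speed $(1-\epsilon)g$. Taking $S=V$ gives $|O_t|\le gn$.

**Goal.** We fix positive integers $d,g,b$ with $b<(d-1)g$, and fix $\epsilon\in(0,1)$. We want bounds that are uniform over all $\epsilon$-feasible workloads. All constants and $o(1)$ terms depend only on $d,g,b,\epsilon$, and $m$ is sufficiently large.

Let $\nu=d$ in the layered model and $\nu=1$ in the flat model, so that $|\Gamma(o)|\ge\nu$. Define
$$\kappa=\lceil (d-1)g\nu/b\rceil-\nu+1\ \ge 2 .$$
For two layers, $\kappa=\lceil2g/b\rceil-1$. The proofs also use the constants
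$$\eta=\min\{\epsilon,1/(gd^2)\},\quad \sigma=\eta/2,\quad \theta=1-\sigma,\quad \Delta=g+2,$$
$$\gamma=\frac{\ln(1/\theta)}{2\Delta},\qquad A=d+3+\ln\big(3d(3+gd^3)\big).$$

**A window of the workload.** In the analysis we let the buffer size vary, with a *limit* $L_t$ in round $t$. When the limit falls, queues that exceed it are trimmed at the start of the round. Finite positive limits are *slow* if
$$L_{t-1}-L_t\in\{0,1\},\qquad L_{t'}\le L_t+1+\sigma(t-t')/2\quad\text{for }t'\le t .$$
Constant limits are slow. A node is *full in round $t$* if its queue has length $L_t$ at some moment of that round after trimming.

Let $\ell$ be an integer with $\ell_0\le\ell\le(\ln\ln m)^2$, where $\ell_0$ is a large constant. Put
$$W=\lceil2(\ell+1)/\sigma\rceil,\qquad R=\lfloor\gamma\ell/(70A)\rfloor,\qquad I=\{W-R,\dots,W\}.$$
The *window system* runs $W$ rounds of an $\epsilon$-feasible workload, numbered $1,\dots,W$. It has slow limits with $L_W=\ell$, and it starts with every queue at length $L_0$. Its *congested set* is
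$$F=\{v: Q_v(t)\ge\ell/2\text{ for some }t\in I\}.$$

The *space-time graph* $H$ has the *points* $(v,t)\in V\times I$ as vertices. It has an edge between $(v,t-1)$ and $(v,t)$. For each $o\in O_t$, it also has edges labeled $o$ between the points $(u,t)$ with $u\in\Gamma(o)$. For a node $x$, let $Y_x$ be the number of nodes of $F$ that have a point within distance $R$ of $(x,W)$.

**Step 1: congestion is rare.**

**Lemma 1.** *In the window system, $|F|\le me^{-14AR}$ with probability $1-\exp(-\Omega(m^{1/3}))$.*

A query lands on a long queue only if all of its choices are long. By (1), a set of nodes can serve more queries than are confined to it. So the number of long queues falls geometrically with their length (§A.2).

**Step 2: a full node lies in a large congested cluster.**

**Lemma 2.** *Fix a node $x$ of the window system. Except with probability $m^{-\kappa+o(1)}$, if $x$ is full in round $W$ then*
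$$Y_x\ge \frac{e^{\gamma\sigma R/2}}{2(R+1)} .$$

The proof repeats Step 1 with each queue discounted by its distance from $(x,W)$. Here the slack comes from the neighborhood of $x$ being almost a tree (§A.3).

**Step 3: sparse insensitive sets do not cluster.** The next lemma does not involve queues. In it, $F$ is any random set of nodes, and $Y_x$ is defined from $F$ as above.

**Lemma 3.** *Let $M\ge1$ and $3\le s\le e^R$ be integers. Suppose that for every finite set $T$ of objects there is a set $F^T\subseteq F$, determined by the hash values of the objects outside $T$, with $|F\setminus F^T|\le M|T|$. Then for every node $x$,*
$$\Pr\big[\,|F|\le me^{-14AR}\ \text{ and }\ Y_x>d\,s^4M^2(R+1)^6\,\big]\le 2e^{-s}+e^{2AR}\frac{(gd^2)^s}{s!}.$$

The bound on $Y_x$ is polynomial in $s$ and $R$, although a ball of radius $R$ can have exponential size. The proof is the deletion argument of §3.1 (§A.4).

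**Step 4: main theorem.** For $s=\lceil e^{\gamma\sigma R/10}\rceil$, the cluster of Lemma 2 is larger than Lemma 3 allows. This leads to our main result (§A.5).

**Theorem 1.** *Fix $d\ge2$, $g$, $b<(d-1)g$ and $\epsilon\in(0,1)$. There are $c,C>0$ such that the following hold for every $\epsilon$-feasible workload, buffer size $L$ and round $t$.*

*(a) For every $k\ge1$,*
$$\frac1m\,\mathbb E\,\big|\{v:Q_v(t)\ge k\}\big|\le C\exp(-e^{ck})+\min\{L,t\}\,m^{-\kappa+o(1)} .$$

*(b) If $L<\infty$, then*
$$\frac1m\,\mathbb E\,[\text{number of queries dropped in round }t]\le C\exp(-e^{cL})+m^{-\kappa+o(1)} .$$

**Corollary 1.** *Under the same assumptions there is $L^*=O(\log\log m)$ with the following properties.*

*(a) If $L=L^*$, then in every round the probability of any drop is at most $m^{1-\kappa+o(1)}$, and the expected average queue length is $O(1)$.*

*(b) If $L=\infty$, then with probability at least $1-t\,m^{1-\kappa+o(1)}$ no queue exceeds $L^*$ at any moment of the first $t$ rounds.*

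*Proof.* Take $L^*=\lceil c^{-1}\ln(\kappa\ln m)\rceil$. Part (a) follows from Theorem 1(b) and from summing Theorem 1(a) over $k\le L^*$. For (b), the systems with buffers $L^*$ and $\infty$ agree until the first drop. ∎

*Interpretation.* A matching with slack guarantees short queues as well as stability. The router never computes the matching, and the matching may change completely from one round to the next. With first-in first-out service and buffers $L^*$, every accepted query is answered within $O(\log\log m)$ rounds.

### 3.3 Remarks

- **The buffer size is optimal.** Suppose a round queries $n$ distinct new objects before its service slots. Every online router with $d$ random choices then creates a queue of length $\Omega(\log\log m)$ with high probability [3, 6]; see also [2]. This round is feasible, for example, in the flat model with $d=g=2$ (§3.4).
- **The polynomial term is needed.** Take two layers and $\Theta(m)$ objects, each queried $b$ times in every round. In expectation, $\Theta(m^{1-\lfloor2g/b\rfloor})$ pairs of nodes share more than $2g/b$ objects. Every router with finite buffers keeps dropping queries at these pairs. So the exponent $\kappa$ in Theorem 1(b) is exact for two layers when $b$ does not divide $2g$ and $\epsilon$ is small enough to admit this workload.
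- **Maximum rate of one object.** A tree of $j$ objects covers $(d-1)j+1$ nodes. If $b>(d-1)g$, some trees of constant size are overloaded, so $\Theta(m)$ objects of rate $b$ are never feasible. We do not treat $b=(d-1)g$.
- **Comparison with a clairvoyant router.** Suppose an offline router with speed $(1-\epsilon)g$ and constant buffers $L'$ avoids drops with probability at least $1/2$ in each block of $\tau=\lceil2L'/(\epsilon g)\rceil$ rounds. Merging each block into one round gives an $(\epsilon/2)$-feasible workload with parameters $\tau g$ and $\tau b$. Theorem 1 applies to it.
- **Recovery.** The proof of Theorem 1(b) starts from full queues. So its bound holds $O(L)$ rounds after an arbitrary state, even one that depends on the hash functions.
- **Scope.** The results are asymptotic, and the constants are not optimized. We do not model writes or the delayed load reports of the DistCache prototype. Some freshness is necessary. If the router sees only the loads from the start of a round, the first round is a one-choice process and can create queues of length $\Omega(\log m/\log\log m)$.

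### 3.4 Use Cases

Standard arguments give conditions for feasibility that involve only the volume of traffic. Let $c^*_{d,g}$ be the orientability threshold. For $\alpha<c^*_{d,g}$, with high probability, the edges of a uniformly random $d$-uniform hypergraph with $n$ vertices and $\lfloor\alpha n\rfloor$ edges can be assigned to incident vertices with at most $g$ per vertex. Above the threshold, with high probability they cannot [14, 15, 16]. For example, $c^*_{2,2}\approx1.794$ and $c^*_{3,1}\approx0.918$.

**Proposition 1.** *(a) Let $0<\rho<1-\epsilon$ and $z_0=\rho/(1-\epsilon)$. Suppose that*
$$\big(z_0e^{1-z_0}\big)^{(1-\epsilon)g/b-1/(d-1)}\le\frac1{3e^2}.$$
*Then every workload with at most $\rho gn$ queries per round is $\epsilon$-feasible.*

*(b) In the flat model, let $b=1$, $(d,g)\ne(2,1)$ and $\alpha<c^*_{d,g}$. There is $\epsilon>0$ such that, for large $m$, every workload with at most $\alpha n$ queries per round is $\epsilon$-feasible.*

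**Two-layer caching.** By (a), Theorem 1 applies at any utilization $\rho<1$, provided that $b/g$ is below a constant depending on $\rho$. It also applies at some constant utilization whenever $b<g$. In both cases the query distribution may change in every round.

**Replicated storage.** By (b), Theorem 1 applies to the model of [2] with $d=g=2$, and still applies with $1.79m$ queries per round. With three copies and $g=1$, it applies at 91% utilization.

## 4 Arrival Orders That Depend on the Hash Functions

The stability argument of DistCache uses only a property of the hash graph. No argument of that kind can give Theorem 1.

**Theorem 2.** *Take two layers, $b=1$, a sufficiently large constant $g$, unbounded buffers, and ties broken toward the first layer. Let every round query the same $\lfloor3gn/4\rfloor$ objects and end with its service slots. This workload is $1/8$-feasible. With probability at least $0.9-o(1)$ over the hash functions, some order of the queries within rounds creates a queue of length $\Omega(\log m)$ in $O(\log m)$ rounds.*

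For any order fixed in advance, Corollary 1(b) bounds the queues in those rounds by $O(\log\log m)$ with high probability. The demands and the graph are the same in both cases. The proof is in §A.7.

## 5 Related Work

**Reused randomness.** The closest work is [1, 2], discussed in §2. Cole et al. [17] prove $O(\log\log n)$ loads for $n$ balls that are deleted and reinserted with the same choices. Their deletion schedule is fixed in advance, whereas departure times from a queue depend on the routing. Bansal and Kuszmaul [18] prove lower bounds for deletions and reinsertions in the heavily loaded case.

**Load balancing on graphs.** Mean-field results recover doubly exponential tails on compatibility graphs of growing degree [20]. At bounded degree, the Poisson model has geometric lower bounds [10]. Bansal et al. [19] give a non-greedy $O(\log\log n)$-competitive algorithm for i.i.d. edges of a known graph, without departures.

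**Techniques.** Lemma 5 adapts the level-by-level argument of Azar, Naor and Rom [11] to queues with a distance discount. The monotonicity and insensitivity in Lemma 4 are well known; see [12] and [13, Fact 3.2]. Deriving a $\log\log$ bound from clusters of polylogarithmic size is also a familiar strategy, used for example in [19]. So is deleting part of a random structure to regain independence, as in cavity arguments. The new ingredient is Lemma 3, which bounds clusters using only sparsity and insensitivity, with no subcritical branching process. The bottom-up order in Theorem 2 follows known lower bounds for greedy balancing on trees [21].

## 6 Conclusion

For oblivious, rate-limited workloads that are feasible with constant slack, reusing hash functions does not change the order of the buffer size that two choices need. Two fixed copies and a comparison of current queue lengths give $O(\log\log m)$. The best constant in this bound, and its dependence on the slack, remain open.

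## A Analysis of the Routing Rule

### A.1 Two deterministic tools

Inequalities between queue vectors are coordinatewise.

**Lemma 4.** *Run two systems $Q$ and $Q'$ with the same hash functions and workload.*

*(a) Suppose that $Q'\le Q$ initially, that the limits of $Q'$ are at most those of $Q$, and that $Q'$ may skip queries. Then $Q'\le Q$ throughout. The gap $\sum_v(Q_v-Q'_v)$ grows by at most the number of queries that $Q'$ skips, drops or trims. If the limits are equal, it grows by at most the number skipped.*

*(b) Suppose that $Q$ has limits $L_t$, that $Q'$ has limits $L_t-j$ for an integer $j\ge0$, and that nothing is skipped. If $Q\le Q'+j$ initially, then this holds throughout.*

*Proof.* (a) Slots, trimming and skipped queries preserve the order. Suppose $Q'$ adds a query to node $u$. If $Q'_u<Q_u$, the order is preserved. If $Q'_u=Q_u$, then $Q$ also chooses $u$, since its other queues are no shorter and the tie order is the same. It accepts the query because its limit is no smaller.

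Whenever $Q'$ serves a query, so does $Q$. Hence the gap grows only when $Q'$ skips, drops or trims a query, and by at most one for each. With equal limits, every drop or trim in $Q'$ also occurs in $Q$.

(b) The process $Q'+j$ is a system with limits $L_t$ that leaves some slots unused. The same argument shows that it stays above $Q$. ∎

A *discount* on rounds $t_0,\dots,t_1$ is a function $\lambda(v,t)\ge0$ such that, for $t_0<t\le t_1$,
$$|\lambda(v,t)-\lambda(v,t-1)|\le\sigma\ \text{ for all }v,\qquad |\lambda(u,t)-\lambda(v,t)|\le\sigma\ \text{ for }o\in O_t,\ u,v\in\Gamma(o).$$
Given a discount, define for real $k$
$$y(v,t)=Q_v(t)-\lambda(v,t),\qquad S_t(k)=\{v:y(v,t)\ge k\},\qquad U(k)=\sum_{t=t_0}^{t_1}|S_t(k)| .$$

**Lemma 5.** *Suppose the limits are slow, $k\ge0$, and $y(v,t_0)\le k$ for all $v$. Then*
$$g\,U(k+2\Delta)\le\sigma U(k)+\sum_{t=t_0+1}^{t_1}N_t(S_t(k)).$$

*Proof.* During round $t$, track the potential
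$$\Phi=\sum_v\big(Q_v-\lambda(v,t)-k-\Delta\big)_+ ,$$
where $Q_v$ is the current queue length. It is zero at the end of round $t_0$. It is at least $g|S_{t_1}(k+2\Delta)|$ at the end of round $t_1$. Trimming and slots never increase it. Consider a round $t>t_0$.

*Change of discount.* Replacing $\lambda(\cdot,t-1)$ by $\lambda(\cdot,t)$ increases a term by at most $\sigma$, and only for nodes in $S_{t-1}(k)$.

*Queries.* Suppose a query to $o$ joins a queue of length $q$ at node $u$. This increases $\Phi$ by at most one, and only if $q+1-\lambda(u,t)>k+\Delta$. Every $v\in\Gamma(o)$ then has length at least $q$, and loses at most $g$ in the rest of the round. Hence
$$y(v,t)\ge q-g-\lambda(u,t)-\sigma>k+\Delta-1-g-\sigma\ge k .$$
So $\Gamma(o)\subseteq S_t(k)$. The queries of the round therefore add at most $N_t(S_t(k))$.

*Slots.* Let $v\in S_{t-1}(k+2\Delta)$. Before any of its slots in round $t$, it has lost at most one query to trimming and at most $g-1$ to service in that round. Its term is then at least $\Delta-\sigma-g\ge1$, and its queue is nonempty because $k,\lambda\ge0$. So each of its $g$ slots decreases $\Phi$ by one.

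Summing over the rounds proves the lemma. ∎

We will use this together with
$$(1-\eta)g+\sigma\le\theta g. \tag{2}$$

### A.2 Congestion is rare (proof of Lemma 1)

Let $X_t=\max_{S\subseteq V}\big(N_t(S)-(1-\epsilon)g|S|\big)\ge0$. It depends on the hash values of at most $gn$ objects. Changing the values of one object changes it by at most $b$. The bounded differences inequality [22] gives
$$\Pr[\,|X_t-\mathbb EX_t|\ge a\,]\le2\exp\big(-2a^2/(gnb^2)\big).$$
Since $\Pr[X_t=0]\ge1/2$, we have $\mathbb EX_t\le b\sqrt{gn}$. So with probability $1-\exp(-\Omega(m^{1/3}))$, all of $X_1,\dots,X_W$ are at most $m^{2/3}$. Assume this event.

Use the discount $\lambda(v,t)=\sigma(W-t)$ on rounds $0,\dots,W$. Since $L_0\le\ell+1+\sigma W/2\le\sigma W$, we have $y(v,0)\le0$. Lemma 5 and (2) give
$$U(k+2\Delta)\le\theta U(k)+Wm^{2/3}\qquad(k\ge0).$$
Every $v\in F$ has $y(v,t)\ge\ell/2-\sigma R\ge\ell/4$ for some $t\in I$. Iterate the last inequality $\lfloor\ell/(8\Delta)\rfloor$ times, starting from $U(0)\le n(W+1)$. This gives
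$$|F|\le U(\ell/4)\le\theta^{-1}e^{-\gamma\ell/4}\,n(W+1)+Wm^{2/3}/\sigma .$$
We have $W=O(\ell)$ and $\ell_0\le\ell\le(\ln\ln m)^2$. So the right side is at most $me^{-\gamma\ell/5}\le me^{-14AR}$. ∎

### A.3 A full node lies in a cluster (proof of Lemma 2)

Call two nodes *close* if some point of one is within distance $R$ in $H$ of some point of the other. This relation is symmetric. Let $B(x)$ be the set of nodes close to $x$.

**Lemma 6.** *Fix $x$. Except with probability $m^{-\kappa+o(1)}$, we have $N_t(S)\le(1-\eta)g|S|$ for all $S\subseteq B(x)$ and $t\in I$.*

*Proof.* Form a bipartite multigraph on the nodes and the objects of $\bigcup_{t\in I}O_t$, with an edge from $o$ to $h_j(o)$ for each $j$. Let $J$ be the subgraph induced by the vertices within distance $2R+1$ of $x$. It contains $B(x)$ and all objects adjacent to $B(x)$.

Suppose $J$ has cycle rank at least $\kappa$. Take a breadth-first tree from $x$, choose $\kappa$ non-tree edges, and join their ends to $x$ by tree paths. The resulting connected subgraph contains $x$ and has at most $r=\kappa(4R+3)$ edges. If it has $a$ nodes and $a'$ objects, it has exactly $a+a'-1+\kappa$ edges.

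Each edge specifies one hash value. So such a subgraph exists with probability at most
$$\sum_{a+a'\le r}n^{a-1}\big(gn(R+1)\big)^{a'}(dr^2)^r\,m^{-(a+a'-1+\kappa)}\le R^{O(R)}m^{-\kappa}\le m^{-\kappa+o(1)} .$$

Now suppose the cycle rank is at most $\kappa-1$. Let $S\subseteq B(x)$ contain $\Gamma(o)$ for exactly $j\ge1$ objects $o\in O_t$. Then $|S|\ge\nu$. These objects and $S$ span $dj$ edges on $j+|S|$ vertices, so $(d-1)j\le|S|+\kappa-2$.

The definition of $\kappa$ gives $b(\nu+\kappa-2)\le(d-1)g\nu-1$. Since $\kappa\ge2$,
$$N_t(S)\le bj\le\frac{b(\nu+\kappa-2)}{(d-1)\nu}\,|S|\le\Big(1-\frac1{gd^2}\Big)g|S| .\qquad∎$$

*Proof of Lemma 2.* Assume the conclusion of Lemma 6. On the rounds of $I$, use the discount
$$\lambda(v,t)=\sigma\min\{R,\ \mathrm{dist}_H((v,t),(x,W))\}.$$
Let $k_0=\ell+1-\sigma R/2$, which is at least $\ell/2$. In these rounds all queues are at most $\ell+1+\sigma R/2$. So every point at distance at least $R$ from $(x,W)$ has $y\le k_0$. This includes all points of round $W-R$.

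Let $k>k_0$. Every point counted by $U(k)$ is then within distance $R$ of $(x,W)$, and its node is in $F$. Therefore $U(k)\le(R+1)Y_x$. Also $S_t(k)\subseteq B(x)$, so Lemmas 5 and 6 and (2) give
$$U(k+2\Delta)\le\theta U(k).$$

If $x$ is full in round $W$, then $Q_x(W)\ge\ell-g$, so $U(\ell-g)\ge1$. Let $j$ be the largest integer with $\ell-g-2j\Delta>k_0$. Then $j\ge0$ and $2j\Delta\ge\sigma R/2-3\Delta$. Using $\theta\ge7/8$,
$$(R+1)Y_x\ge U(\ell-g-2j\Delta)\ge\theta^{-j}\ge\theta^{3/2}e^{\gamma\sigma R/2}\ge\tfrac12e^{\gamma\sigma R/2}.\qquad∎$$

### A.4 Insensitive sets do not cluster (proof of Lemma 3)

An object may label edges of $H$ in many rounds. We first set up a way to count systems of paths that exposes each object only once.

**Routes and patterns.** A *route* consists of a starting round in $I$ and at most $R$ moves. A move either changes the current round by one, staying in $I$, or is a *hop* $(o,i,j)$, where $o$ is queried in the current round and $i\ne j$.

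A *$p$-pattern* is a sequence of $p$ routes in which no object occurs twice, with an *anchor* for each route. An anchor is either the root or a coordinate $(o,j)$ of an object in an earlier route. Patterns are defined by the workload alone. The *weight* of a route or pattern with $q$ hops is $m^{-q}$.

Fix a root node $x$ and the hash functions. Each route starts at the node given by its anchor, namely $x$ or $h_j(o)$. A hop $(o,i,j)$ moves to the node $h_j(o)$. The pattern is *realized* if, at every hop $(o,i,j)$, the node before the hop is $h_i(o)$. The $d-1$ coordinates of $o$ other than $i$ are *free*.

Write $\Gamma(T)=\bigcup_{o\in T}\Gamma(o)$. If a realized pattern has object set $T$, then by induction every node of $\Gamma(T)$ is either $x$ or the value of a free coordinate.

**Lemma 7.** *(a) For $p\le2e^R$, the total weight of all $p$-patterns is at most $e^{ApR}$.*

*(b) Fix a pattern, $q\ge0$ of its free coordinates, and a set $Z\subseteq V$. The probability that the pattern is realized and these coordinates lie in $Z$ is at most its weight times $(|Z|/m)^q$.*

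*(c) For any $v_1,\dots,v_p\in B(x)$, some realized $p$-pattern has its $i$-th route ending at $v_i$ for every $i$.*

*Proof.* (a) The moves available at any stage have total weight at most $2+d^2gn/m\le2+gd^3$. So all routes have total weight at most $(R+1)(3+gd^3)^R$. Each route has at most $1+dRp\le3de^{2R}$ possible anchors. The product of these bounds is at most $e^{AR}$.

(b) Reveal the objects in order. Each hop requires one new coordinate to equal a node that is already determined. This has probability at most $1/m$. Each selected free coordinate is a different new coordinate, and lies in $Z$ with probability at most $|Z|/m$.

(c) Take a shortest path from $\{x\}\times I$ to $\{v_i\}\times I$. It has length at most $R$, and it uses no object twice. Indeed, a segment that begins with an edge of $o$ in round $t$ and ends with another in round $t'$ has at least $2+|t-t'|$ edges. It could be replaced by at most one edge of $o$ followed by $|t-t'|$ time edges.

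Let $T_{i-1}$ be the object set of the first $i-1$ routes. Let the $i$-th route be the part of the path after its last point whose node is in $\{x\}\cup\Gamma(T_{i-1})$. That node supplies an anchor. Every later hop lands outside $\Gamma(T_{i-1})$, so its object is new. ∎

*Proof of Lemma 3.* We exclude three events and then argue deterministically.

**Event 1: large neighborhoods.** By Lemma 7(c), $|B(v)|^{2s}$ is at most the number of $2s$-patterns realized with root $v$. So $\mathbb E|B(v)|^{2s}\le e^{2AsR}$. By convexity,
$$\mathbb E\Big(\frac1n\sum_v|B(v)|^2\Big)^s\le e^{2AsR}.$$
By Markov's inequality, $\sum_v|B(v)|^2\le ne^{2AR+1}$ except with probability $e^{-s}$. If this holds and $|F|\le me^{-14AR}$, then Cauchy–Schwarz and $A\ge d$ give
$$\Big|\bigcup_{v\in F}B(v)\Big|\le m\sqrt{ed}\,e^{-6AR}\le\beta m,\qquad\text{where }\beta=e^{-5AR}. \tag{3}$$

**Event 2: a large degree.** Suppose some $v\in B(x)$ stores more than $R+s$ objects of one set $O_t$ with $t\in I$. Then some realized 1-pattern ends at a node that stores $s$ objects of $O_t$ outside the pattern. This has probability at most
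$$e^{AR}(R+1)\binom{gn}{s}\Big(\frac dm\Big)^s\le e^{2AR}\frac{(gd^2)^s}{s!}.$$
Otherwise, every point within distance $R$ of $(x,W)$ has at most $2+(d-1)(R+s)\le D$ neighbors, where $D=ds(R+1)$.

**Event 3: many hash values near the surviving set.** For a set $T$ of objects, let $H^T$ be $H$ without the edges labeled by $T$. Let $Z^T$ be the set of nodes that are close in $H^T$ to a node of $F^T$. It is determined by the hash values outside $T$, and $Z^T\subseteq\bigcup_{v\in F}B(v)$.

Call an $s$-pattern with root $x$ and object set $T$ *bad* if it is realized, $|Z^T|\le\beta m$, and at least $s-1$ of its free coordinates lie in $Z^T$. For a fixed pattern, condition on the hash values outside $T$. This fixes $Z^T$, so Lemma 7(b) applies. There are at most $2^{dRs}$ sets of free coordinates. Hence a bad pattern exists with probability at most
$$e^{AsR}\,2^{dRs}\,\beta^{s-1}\le e^{-AR(3s-5)}\le e^{-s}.$$

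**A large cluster yields a bad pattern.** Assume that none of the three events occurs and that $|F|\le me^{-14AR}$. Take a breadth-first tree of the ball of radius $R$ around $(x,W)$. For each of the $Y_x$ nodes of $F$ that have a point in the ball, mark one such point.

Let $K=sRM+1$. Call a point *heavy* if its subtree contains at least $K$ marked points. Call it *lowest* if it is heavy and has no heavy child. We claim that there are fewer than $sK(R+1)^2$ lowest points.

Suppose not. For each lowest point, form a *branch* from the tree paths to $K$ marked points in its subtree. A branch has at most $K(R+1)$ points, and different branches share no point. Each node has $R+1$ points. So a branch shares a node with at most $K(R+1)^2$ branches, counting itself. We can therefore greedily choose $s$ branches that pairwise share no node.

Apply Lemma 7(c) to the nodes of their $s$ lowest points. This gives a realized $s$-pattern whose object set $T$ has size at most $sR$. The $s$ nodes all lie in $\{x\}\cup\Gamma(T)$.

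Since $|F\setminus F^T|\le sRM<K$, each chosen branch has a marked point whose node is in $F^T$. Walk from this point up toward the lowest point of its branch. Stop at the first point whose node $z$ is in $\{x\}\cup\Gamma(T)$. Each edge traversed starts at a node outside $\Gamma(T)$, so it belongs to $H^T$. The walk has length at most $R$, so $z\in Z^T$.

The $s$ branches give $s$ distinct nodes $z$. At least $s-1$ of them differ from $x$, and these are values of distinct free coordinates. By (3), $|Z^T|\le\beta m$. So the pattern is bad. This contradiction proves the claim.

**Counting the marked points.** If the root is not heavy, then $Y_x<K$. Otherwise, every marked point is heavy or lies in the subtree of a non-heavy child of a heavy point. Every heavy point is on the path from the root to a lowest point, so there are at most $sK(R+1)^3$ heavy points. In either case,
$$Y_x\le sK(R+1)^3\big(1+D(K-1)\big)\le sK^2D(R+1)^3\le d\,s^4M^2(R+1)^6.\qquad∎$$

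### A.5 Proof of Theorem 1

Extend the workload to rounds $t\le0$ that have slots but no queries, with all queues empty. These rounds are feasible. Write
$$p(k)=C\exp(-e^{ck})+m^{-\kappa+o(1)},$$
where $c$, $C$ and the nonnegative $o(1)$ term may be adjusted finitely many times.

**Lemma 8.** *Consider an $\epsilon$-feasible workload with slow limits. Each node is full in round $t$ with probability at most $p(L_t)$. The expected number of queries dropped or trimmed in round $t$ is at most $m\,p(L_t)$.*

*Proof.* For the first claim we may assume $L_t\ge\ell_0$, by taking $C$ large. Let $\ell=\min\{L_t,\lfloor(\ln\ln m)^2\rfloor\}$ and $j=L_t-\ell$. Renumber the rounds so that $t=W$. Consider the window system with limits $L_\tau-j$ for $0\le\tau\le W$. By Lemma 4(b), a node $x$ that is full in round $W$ of the original system is also full in round $W$ of the window system.

Let $F^T$ be the congested set of the window system when it skips all queries to objects in $T$. The initial state is deterministic, so $F^T$ is determined by the hash values outside $T$. By Lemma 4(a), $F^T\subseteq F$, and at the end of each round the two systems differ at no more than $bW|T|$ nodes. Hence Lemma 3 applies with $M=bW(R+1)=O(R^2)$.

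Take $s=\lceil e^{\gamma\sigma R/10}\rceil$. For large $\ell_0$ we have $3\le s\le e^R$ and $e^{2AR}(gd^2)^s/s!\le e^{-s}$. We also have
$$d\,s^4M^2(R+1)^6=O\big(R^{10}e^{2\gamma\sigma R/5}\big)<\frac{e^{\gamma\sigma R/2}}{2(R+1)} .$$
By Lemmas 1, 2 and 3, $x$ is full with probability at most $3e^{-s}+m^{-\kappa+o(1)}$. Here $s\ge e^{c\ell}$ for a constant $c>0$. If $\ell=L_t$, this proves the claim. Otherwise $\ell=\lfloor(\ln\ln m)^2\rfloor$, so $e^{-s}\le m^{-\kappa}$, and the claim again follows.

For the second claim, note that a node trims at most one query in round $t$. It does so only if it was full in round $t-1$, which has probability at most $p(L_{t-1})\le p(L_t)$.

To count drops, let $E_x$ be the event that $x$ is full in round $t$. Let $D_x=|\{o\in O_t:h_1(o)=x\}|$. All nodes of a dropped query are full, so at most $b\sum_xD_x\mathbf 1_{E_x}$ queries are dropped. The variable $D_x$ is binomial with mean at most $gd$, so $\mathbb Ee^{D_x}\le e^{2gd}$. If $\pi=\Pr[E_x]>0$, Jensen's inequality conditional on $E_x$ gives
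$$\mathbb E[D_x\mathbf 1_{E_x}]\le\pi\big(2gd+\ln(1/\pi)\big).$$
The right side increases on $(0,1]$. So it is at most $p(L_t)$ after adjusting the constants. Summing over $x$ finishes the proof. ∎

*Proof of Theorem 1.* Part (b) is Lemma 8 with the constant limit $L$.

For (a), we may assume $2\le k\le L$. Compare $Q$ with a system $Q'$ that also starts empty and has the slow limits
$$L_\tau=\min\big\{L,\ k-1+\lfloor\sigma(t-\tau)/2\rfloor\big\},\qquad\tau\le t .$$
The two systems agree as long as $L_\tau=L$. By Lemma 4(a), $Q'\le Q$ throughout. Also $Q'_v(t)\le k-1$ for all $v$. Thus
$$|\{v:Q_v(t)\ge k\}|\le\sum_v\big(Q_v(t)-Q'_v(t)\big).$$
By Lemma 4(a) again, the right side is at most the number of queries that $Q'$ drops or trims in rounds $1\le\tau\le t$ with $L_\tau<L$.

There are $O(\min\{L,t\})$ such rounds, and each value of the limit occurs in at most $2/\sigma+1$ of them. By Lemma 8, the expected number is at most
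$$O(m)\sum_{j\ge k-1}\exp(-e^{cj})+m\cdot\min\{L,t\}\,m^{-\kappa+o(1)} .$$
Adjusting $c$ and $C$ gives (a). ∎

### A.6 Proof of Proposition 1

(a) Let $u=(1-\epsilon)g/b$. Fix a nonempty set $S$ of size $j=\phi n$. We have $\Pr[\Gamma(o)\subseteq S]\le\phi^d$, by the AM–GM inequality in the layered model. So $\mathbb EN_t(S)\le z(1-\epsilon)gj$, where $z=z_0\phi^{d-1}<1$.

The variable $N_t(S)$ is a sum of independent terms in $[0,b]$. By the Chernoff bound, $S$ violates (1) with probability at most $(ze^{1-z})^{uj}$. Hence some set of size $j$ violates (1) with probability at most
$$\Big[\frac e\phi\big(ze^{1-z}\big)^u\Big]^j. \tag{4}$$
The hypothesis implies $u>1/(d-1)$. We have $(ze^{1-z})^{1/(d-1)}\le e\phi$ and $ze^{1-z}\le z_0e^{1-z_0}$. So the bracket is at most $1/3$, and the sum of (4) over $j\ge1$ is at most $1/2$.

(b) Fix $\alpha'$ with $\alpha<\alpha'<c^*_{d,g}$, and let $\rho=\alpha/g<1$. Choose $\epsilon_0>0$ such that $\rho<1-\epsilon_0$ and $u=(1-\epsilon_0)g>1/(d-1)$.

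With slack $\epsilon_0$, the bracket in (4) is at most $e^{1+u}\phi^{u(d-1)-1}$. This is at most $1/5$ when $\phi$ is at most some constant $\phi_0>0$. So with probability at least $3/4$, all sets of size at most $\phi_0n$ satisfy (1) for every $\epsilon\le\epsilon_0$.

Take $\epsilon=\min\{\epsilon_0,(\alpha'-\alpha)\phi_0^d/(4g)\}$. Suppose a larger set $S$ violates (1), and add $\lfloor(\alpha'-\alpha)n\rfloor$ new objects. With conditional probability $1-o(1)$, at least $(\alpha'-\alpha)\phi_0^dn/2$ of them fall inside $S$. Then $S$ contains $g|S|+\Omega(n)$ objects.

Delete each object that has a repeated node or the same node set as an earlier object. This deletes $O(1)$ objects in expectation, and so $o(n)$ with high probability. Conditional on its size, what remains is a uniformly random hypergraph with at most $\alpha'n$ edges. It is orientable with high probability, so no set $S$ contains more than $g|S|$ of its edges. Therefore a large violating set exists with probability $o(1)$. ∎

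### A.7 Proof of Theorem 2

Feasibility for large $g$ follows from Proposition 1(a) with $\rho=3/4$ and $\epsilon=1/8$.

**A deep tree exists.** View the objects as edges between the two layers, and fix a node $x$ in the first layer. Let $D=2\lfloor c_0\ln m\rfloor$, where $c_0=c_0(g)>0$ is small enough that the depth-$D$ neighborhood of $x$ has expected size at most $m^{1/10}$. The standard breadth-first exploration couples this neighborhood, with probability $1-o(1)$, to a branching process with $\mathrm{Poisson}(3g/2)$ offspring.

Let $q_i$ be the probability that this process contains a complete $(g+1)$-ary tree of depth $i$ at its root. Then $q_0=1$ and
$$q_{i+1}=\Pr[\mathrm{Poisson}(3gq_i/2)\ge g+1].$$
For large $g$, $\Pr[\mathrm{Poisson}(1.35g)\ge g+1]\ge0.9$. So $q_i\ge0.9$ for all $i$. With probability at least $0.9-o(1)$, $x$ is therefore the root of such a tree of depth $D$.

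**The order.** Give the leaves height zero, so that nodes of even height are in the first layer. In each round, present the tree edges in increasing order of the height of their parent, and then the other queries.

We claim that in round $t$, once the edges to its children have been presented, a node of height $i$ has queue length at least
$$a(i,t)=\min\{g+t,\lfloor i/2\rfloor\}.$$
We use induction on $t$ and then on $i$. The claim is trivial for $i=0$.

A node of height $i\ge1$ starts round $t$ with length at least $a(i,t-1)-g\ge a(i,t)-g-1$. This also holds for $t=1$, because $a(i,0)\le g$. No queue decreases before the slots at the end of the round. So its children have length at least $a(i,t)$ if $i$ is odd, and at least $a(i,t)-1$ if $i$ is even. In the even case the parent wins ties.

In both cases, each child edge is routed to the parent as long as the parent's length is below $a(i,t)$. There are $g+1$ such edges, which proves the claim. In round $D/2$ the root reaches length at least $D/2=\Omega(\log m)$. ∎
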